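# A Short Proof of the Copositivity Criterion for Global Optimality in Quadratic Problems over Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Danninger characterized the global maximizers of a convex quadratic function over a polyhedron by three equivalent sets of copositivity conditions. All three are obtained here from one observation: along a ray, the suitably scaled decrease of the objective is an affine function of the reciprocal step length. The polyhedron may be unbounded or degenerate, and convexity of the objective is needed for only one of the three characterizations.

**Key Words.** Copositivity, quadratic programming, global optimality, homogenization.

## 1. Introduction

Whether a feasible point maximizes a convex quadratic function over a polyhedron can be decided by a first-order test together with finitely many copositivity tests. This is the main result of Danninger (Ref. 1, Theorem 4.1); see also Danninger and Bomze (Ref. 2). Their derivation follows Hiriart-Urruty and Lemaréchal (Ref. 3) and starts from the $\epsilon$-subdifferential criterion of Hiriart-Urruty (Ref. 4). Bomze (Ref. 5; see also Ref. 6) extended the copositivity criterion to indefinite objectives by examining the objective along feasible rays. That is the simplest earlier approach known to me, and the closest to this note.

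We also work along rays, but we write their points as $\bar x+d/s$ and multiply the decrease of the objective by $s^2$. The result is affine in $s$, and the admissible values of $s$ form a half-line whether or not the ray leaves the polyhedron. The slope of this affine function gives the first-order test, and its value at the endpoint gives the copositivity tests. The substitution is the classical homogenization device (Ref. 7, Section 8, and Ref. 8). Only its use to shorten the proof is offered as new.

Section 2 fixes the notation. Section 3 records a brief proof of the $\epsilon$-subdifferential criterion for lower semicontinuous convex functions, because its quadratic case is the other result proved at length in Ref. 1. Section 4 proves the main theorem and does not depend on Section 3. Our two theorems carry the same numbers as their counterparts in Ref. 1.

## 2. First-Order Conditions Under Linear Constraints

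Let $Q$ be a symmetric $n\times n$ matrix, $c\in\mathbb R^n$, $b\in\mathbb R^m$, and let $A$ be a matrix with rows $a_1^T,\dots,a_m^T$. We study the problem

$$h(x)=\tfrac12x^TQx+c^Tx\to\max,\qquad \text{s.t. } x\in C=\{x\in\mathbb R^n:Ax\le b\}. \tag{1}$$

Fix $\bar x\in C$. Write $g=Q\bar x+c$ for the gradient, $u_i=b_i-a_i^T\bar x\ge0$ for the slacks, and

$$I=\{i\in\{1,\dots,m\}:u_i=0\}$$

for the set of binding constraints. The tangent cone and the critical cone at $\bar x$ are

$$\Gamma=\{d\in\mathbb R^n:a_i^Td\le0\text{ for all }i\in I\},\qquad \Gamma^*=\{d\in\Gamma:g^Td=0\}.$$

**Definition 2.1.** Given $K\subset\mathbb R^n$, a symmetric matrix $H$ is $K$-copositive if $d^THd\ge0$ for every $d\in K$.

**Definition 2.2.** The point $\bar x$ is a Karush–Kuhn–Tucker point of (1) if $g$ is a nonnegative linear combination of the vectors $a_i$, $i\in I$.

Farkas' lemma (Ref. 7, Corollary 22.3.1) states that $g$ is such a combination iff

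$$g^Td\le0,\qquad\text{for all }d\in\Gamma. \tag{2}$$

This is the only outside result used in Section 4, and it serves only to translate Definition 2.2 into (2).

## 3. Global Optimality Conditions in Terms of $\epsilon$-Subgradients

In this section only, $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is any function finite at $\bar x$, and $C$ is any set containing $\bar x$.

**Definition 3.1.** For $\epsilon\ge0$, put

$$\partial_\epsilon h(\bar x)=\{y:h(x)\ge h(\bar x)-\epsilon+y^T(x-\bar x)\text{ for all }x\in\mathbb R^n\},$$

$$N_\epsilon(C;\bar x)=\{y:y^T(x-\bar x)\le\epsilon\text{ for all }x\in C\}.$$

**Theorem 3.1** (Ref. 4). Let $h$ be convex and lower semicontinuous, which includes every finite convex function. Then $\bar x$ maximizes $h$ over $C$ iff

$$\partial_\epsilon h(\bar x)\subset N_\epsilon(C;\bar x),\qquad\text{for all }\epsilon\ge0. \tag{3}$$

**Proof.** Every affine function can be written as

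$$\ell(x)=h(\bar x)-\epsilon+y^T(x-\bar x),\qquad y\in\mathbb R^n,\ \epsilon\in\mathbb R.$$

We have $\ell\le h$ on $\mathbb R^n$ iff $\epsilon\ge0$ and $y\in\partial_\epsilon h(\bar x)$. In that case, $\ell\le h(\bar x)$ on $C$ iff $y\in N_\epsilon(C;\bar x)$. So (3) says that every affine minorant of $h$ is at most $h(\bar x)$ on $C$.

A proper lower semicontinuous convex function is the pointwise supremum of its affine minorants (Ref. 7, Theorem 12.1). Hence (3) says that $h\le h(\bar x)$ on $C$. □

**Remark 3.1.** For a convex quadratic function the citation is unnecessary, since the tangent plane at $x$ is an affine minorant that equals $h$ at $x$. No novelty is claimed for this section. An elementary proof of Theorem 3.1 was given by Dür, Horst, and Locatelli (Ref. 9), and the link between $\epsilon$-subgradients and affine minorants is standard; see, e.g., Ref. 10.

**Remark 3.2.** If the value $+\infty$ is allowed, lower semicontinuity cannot be omitted, even for $n=1$. Let $h=0$ on $[0,1)$, $h(1)=1$, and $h=+\infty$ elsewhere. With $C=[0,1]$ and $\bar x=0$, both sets in (3) equal $(-\infty,\epsilon]$, yet $h(1)>h(0)$.

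## 4. Copositivity Conditions for Global Optimality

We return to problem (1). Put $a_0=o$, the zero vector, and $u_0=1$. Let $J=\{0,\dots,m\}\setminus I$, so that $u_i>0$ for all $i\in J$. For $d\in\mathbb R^n$ and $i\in J$, define

$$z(d)=\max_{j\in J}\,a_j^Td/u_j\ge0,$$

$$\Gamma_i=\{d\in\Gamma:z(d)=a_i^Td/u_i\},\qquad Q_i=-a_ig^T-ga_i^T-u_iQ.$$

These are the cones and matrices of Ref. 1, Eqs. (12), (13), (15), and (16). In particular, $Q_0=-Q$ and

$$\Gamma_0=\{d\in\Gamma:z(d)=0\}=\{d:Ad\le o\}.$$

To each direction $d$ we attach the affine function

$$\varphi_d(s)=-d^TQd-2s\,g^Td,\qquad s\in\mathbb R.$$

**Lemma 4.1.** Let $d\in\mathbb R^n$ and $s>0$.

(i) $\bar x+d/s\in C$ iff $d\in\Gamma$ and $s\ge z(d)$.

(ii) $\varphi_d(s)=2s^2\,[h(\bar x)-h(\bar x+d/s)]$.

(iii) Each $d\in\Gamma$ lies in some $\Gamma_i$, and $d^TQ_id=u_i\,\varphi_d(z(d))$ for every such $i$.

**Proof.** (i) Feasibility means $a_i^Td\le su_i$ for $1\le i\le m$. The indices in $I$ give $d\in\Gamma$, and the others give $s\ge z(d)$.

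(ii) Multiply $h(\bar x+d/s)-h(\bar x)=g^Td/s+d^TQd/(2s^2)$ by $-2s^2$.

(iii) The maximum defining $z(d)$ is attained. For a maximizing index $i$, substitute $a_i^Td=u_iz(d)$ into

$$d^TQ_id=-u_i\,d^TQd-2(a_i^Td)(g^Td).\qquad\square$$

**Theorem 4.1.** Let $\bar x$ be feasible for (1), and consider the following statements:

(a) $\bar x$ is a global solution of (1);

(b) $\bar x$ is a local solution of (1), and $Q_i$ is $(\Gamma_i\setminus\Gamma^*)$-copositive for every $i\in J$;

(c) $\bar x$ is a Karush–Kuhn–Tucker point of (1), and $Q_i$ is $\Gamma_i$-copositive for every $i\in J$;

(d) $g^Td\le0$ for every $d\in\Gamma_0$, and $Q_i$ is $\Gamma_i$-copositive for every $i\in J$.

For every symmetric $Q$, statements (a), (b), (c) are equivalent. If $Q$ is positive semidefinite, as assumed in Ref. 1, all four are equivalent.

**Proof.** By (2) and Lemma 4.1(iii), statement (c) says that, for every $d\in\Gamma$,

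$$\varphi_d\text{ has nonnegative slope}\quad\text{and}\quad\varphi_d(z(d))\ge0. \tag{4}$$

*(a) ⇔ (c).* Every point of $\mathbb R^n$ has the form $\bar x+d/s$. So by Lemma 4.1(i) and (ii), statement (a) says that $\varphi_d(s)\ge0$ for all $d\in\Gamma$ and all positive $s\ge z(d)$. An affine function is nonnegative on a half-line extending to $+\infty$, open or closed, iff its slope and its value at the endpoint are nonnegative. This is (4).

*(b) ⇔ (c).* Statement (c) implies (a), and the two together contain (b). Conversely, assume (b) and let $d\in\Gamma$. Local optimality and Lemma 4.1(i) and (ii) give $\varphi_d(s)\ge0$ for all large $s$, so the slope is nonnegative. If the slope is zero, then $\varphi_d$ is a nonnegative constant. Otherwise $d\notin\Gamma^*$, and $\varphi_d(z(d))\ge0$ by (b) and Lemma 4.1(iii). Thus (4) holds.

*(c) ⇔ (d), for positive semidefinite $Q$.* Since $\Gamma_0\subset\Gamma$, statement (c) implies (d). Conversely, assume (d) and let $d\in\Gamma$. Lemma 4.1(iii) gives $\varphi_d(z(d))\ge0$. If $z(d)=0$, then $d\in\Gamma_0$, and the slope is nonnegative by assumption. If $z(d)>0$, it is nonnegative because

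$$\varphi_d(0)=-d^TQd\le0\le\varphi_d(z(d)).$$

Thus (4) holds. □

**Example 4.1.** Semidefiniteness cannot be dropped from the last equivalence. Maximize $h(x)=x-x^2$ subject to $x\le1$ and $-x\le0$, and take $\bar x=0$. Then $J=\{0,1\}$, $\Gamma_0=\{0\}$, and $Q_1=-2+2=0$. So (d) holds, although $h(1/2)>h(0)$.

**Remark 4.1.** The function $z$ and the inequality $\varphi_d(z(d))\ge0$ occur in Ref. 1, Eqs. (10) and (11), and the step from (d) to (c) is Remark 4.2 of that paper in our notation. There, the inequality is reached through Theorem 3.1, five lemmas, and a minimization over $\epsilon$. The lemmas use the vertex–ray representation of $C$, the Moore–Penrose inverse, linear programming duality, and support functionals. The proof above needs none of these. It also treats (b) without appealing to a second-order characterization of local solutions.

**Remark 4.2.** The equivalence of (a) and (c) for indefinite $Q$ is due to Bomze (Ref. 5). In the step-length form of the ray argument, one studies the parabola

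$$t\mapsto t\,g^Td+\tfrac12t^2\,d^TQd$$

between $0$ and the maximal feasible step $t_{\max}\in(0,+\infty]$. The sign of its curvature determines where a violation can occur. Rays with $t_{\max}=+\infty$ have no endpoint to substitute and need their own argument, which produces $Q_0$.

With the variable $s=1/t$ and the factor $s^2$, both case distinctions disappear. There is no curvature, and an unbounded ray simply has the endpoint $z(d)=0$. Moreover, (b) and (d) are read off from the same function $\varphi_d$. The gain over the ray argument consists of these points and is smaller than the gain over Ref. 1. I describe that argument from memory, as I did not have the full texts of Refs. 2, 5, 6, and 9 at hand.
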